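# Approximating the Vapnik-Červonenkis dimension within a factor α takes time $n^{\Theta(\log n/\alpha)}$ under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linial, Mansour and Rivest asked how hard it is to determine the Vapnik-Červonenkis dimension of a concept class given by an incidence matrix of size $n$. Exhaustive search approximates it within a factor $\alpha\le\log n$ in time $n^{O(\log n/\alpha)}$. Assuming the randomized Exponential Time Hypothesis, we show that this exponent is optimal up to a constant factor for all ratios from $1$ to $\Theta(\log n)$. In particular, every constant-factor approximation takes time $n^{\Omega(\log n)}$, and no polynomial-time algorithm achieves a ratio $o(\log n)$. For arbitrary constant ratios the best previous exponent was $(\log n)^{1/3}$, even under Gap-ETH. The same bounds hold for the Littlestone dimension.

## 1 Introduction

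The Vapnik-Červonenkis dimension [21], or VC dimension, of a family of sets is the size of a largest set on which the family induces all subsets. It governs the number of examples needed to learn the family [5]. The Littlestone dimension plays the same role for mistakes in online learning [12]. Since the VC dimension determines sample complexity only up to constant factors, an approximation is about as useful to a learner as the exact value.

Schäfer [19] proved that deciding the VC dimension of a class generated by a circuit is $\Sigma_3^p$-complete, and he asked whether multiplicative approximation is easier. Mossel and Umans [16] answered this for circuits: the problem stays $\Sigma_3^p$-hard for constant ratios below 2 and drops to **AM** at ratio 2.

We take up the same question for incidence matrices, the representation in which Linial *et al.* [11] first posed the problem. Here the dimension is at most $\log n$, so inspecting all sets of up to $\lceil\log n/\alpha\rceil$ points gives an $\alpha$-approximation. Our main result is that under the randomized Exponential Time Hypothesis (ETH), no algorithm improves on the exponent of this search by more than a constant factor, at any ratio.

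The result follows from a single reduction. Given a formula with $N$ clauses and any $d\le\sqrt N$, it produces a matrix of size $2^{O(N/d)}$. The dimension is at least $N/d$ if the formula is satisfiable, and $O(d)$ otherwise.

Let us compare this with earlier work. Exact computation is **LOGNP**-complete for the VC dimension [17] and **LOGNP**-hard for the Littlestone dimension [7]. Manurangsi and Rubinstein [15] showed under ETH that approximating the VC dimension within a constant ratio below 2 takes time $n^{\log^{1-o(1)}n}$. The best bounds for larger ratios are due to Manurangsi [13], who left the gap in the running time open. In the table all hypotheses are randomized, and $\xi>0$ is a constant.

| Hypothesis | Exponent needed for every constant ratio | Ratio excluded in polynomial time |
|---|---|---|
| ETH [13] | $\Omega((\log n)^{1/3}/(\log\log n)^\xi)$ | $o(\log n/(\log\log n)^\xi)$ |
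| Gap-ETH [13] | $\Omega((\log n)^{1/3})$ | $o(\log n)$ |
| Strongish Planted Clique [13] | $\Omega(\log n)$ | $o(\log n)$ |
| ETH, this paper | $\Omega(\log n)$ | $o(\log n)$ |

Several ingredients are borrowed.

- As in [19], the points of a shattered set carry a witness and its subsets act as challenges. Attaching a random test to each subset is an idea of [15].
- Our encoding of formulas is a variant of the constant-rate PCP of Ben-Sasson *et al.* [3]. Rubinstein [18] also used algebraic geometry codes to remove a logarithmic loss from a reduction.
- We use the product test of [2], the position-by-position check of a low-degree reply from Ligero [1], and the packing of small symbols into an extension field from [6].

The main new step is Lemma 2.10. It lets $O(d)$ points, each holding $O(N/d)$ bits, test the formula with error $2^{-\Omega(N/d)}$ from a reply of only $O(N/d)$ bits.

## 2 Approximating the VC dimension

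Logarithms are to base 2. A concept class $\mathcal C$ is given as a 0-1 matrix whose rows are concepts and whose columns are points. Repetitions are allowed, and $n$ is the number of entries.

**Definition 2.1** *A set of points is shattered if each of its subsets is its intersection with some concept. $VC(\mathcal C)$ is the largest size of a shattered set.*

*The Littlestone dimension $LD(\mathcal C)$ is the largest depth of a complete binary tree, with points at its inner nodes, such that for every branch some concept contains the points where the branch turns right and omits those where it turns left.*

*A chain (or semi-ladder) of length $k$ consists of points $x_1,\dots,x_k$ and concepts $C_1,\dots,C_k$ such that $C_i$ contains $x_1,\dots,x_{i-1}$ but not $x_i$. We write $ch(\mathcal C)$ for the largest length of a chain.*

**Fact 2.2** $VC(\mathcal C)\le LD(\mathcal C)\le\min\{ch(\mathcal C),\log n\}$.

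Indeed, a shattered set gives a tree, different branches need different concepts, and the points on the rightmost branch form a chain.

We study the following problem and its analogue for $LD$.

α-APPROXIMATE MATRIX VC DIMENSION
*Instance:* A matrix $\mathcal C$ of size $n$.
*Output:* A number between $VC(\mathcal C)/\alpha(n)$ and $VC(\mathcal C)$.

**Lemma 2.3** *For $1\le\alpha\le\log n$, both dimensions can be $\alpha$-approximated in time $n^{O(\log n/\alpha)}$.*

**Proof** Let $k=\lceil\log n/\alpha\rceil$. By Fact 2.2 it suffices to output the minimum of $k$ and the dimension. For $VC$, try all sets of at most $k$ points. For $LD$, try every point at the root and recurse on both sides to depth $k$. □

By ETH we mean that for some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\delta N})$. By the sparsification lemma [10], this is equivalent to the version that counts variables.

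**Theorem 2.4** *Assume ETH. There is a constant $c>0$ with the following property. Let $\alpha$ be nondecreasing and computable in time $O(n)$, with $1\le\alpha(n)\le c\log n$ for large $n$. Then no bounded-error randomized algorithm $\alpha$-approximates $VC$, or $LD$, in time $O(n^{c\log n/\alpha(n)})$.*

Taking $\alpha$ constant, or $\alpha=\lceil\varepsilon\log n\rceil$ for small $\varepsilon$, gives the last row of the table. We derive the theorem from an unconditional reduction.

**Theorem 2.5** *There are a constant $A\geq1$ and a randomized algorithm which, given a 3-CNF formula $\Phi$ with $N$ clauses and an integer $1\le d\le\sqrt N$, outputs a matrix $\mathcal C$ in time $2^{AN/d}$ such that:*

- *if $\Phi$ is satisfiable, then $VC(\mathcal C)\ge N/d$;*
- *if $\Phi$ is unsatisfiable, then $ch(\mathcal C)\le Ad$ with probability at least $15/16$.*

**Proof of Theorem 2.4** Put $T(\lambda)=\lambda^2/\alpha(2^\lambda)$. This function is unbounded, and $T(\lambda)\le4T(\lambda-1)$ for $\lambda\ge2$. Given $\Phi$ with $N$ large, take the least integer $\lambda$ with $T(\lambda)\ge5A^3N$. Then
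$$\lambda\le cT(\lambda)\le20cA^3N,$$
which is at most $AN$ if $c$ is small. So $d=\lceil AN/\lambda\rceil$ is at most $2AN/\lambda$, and
$$\alpha(2^\lambda)\,Ad^2\le 4A^3N^2/T(\lambda)<N.$$
Hence $d\le\sqrt N$ and $N/d>\alpha(2^\lambda)Ad$.

Apply Theorem 2.5 and repeat rows and columns until the matrix has size exactly $2^\lambda$. (By increasing $A$ beforehand we may assume that its side lengths are powers of two.) By Fact 2.2, an $\alpha$-approximation of either dimension decides $\Phi$ with bounded error. The total time is $2^{O(\lambda)}+O(2^{cT(\lambda)})=2^{O(cA^3N)}$, which contradicts ETH for small $c$. □

The rest of this section proves Theorem 2.5. We first turn $\Phi$ into $\Theta(\sqrt N)$ overlapping systems of equations that can be tested with constantly many symbols from each. We then spread their solutions over $N/d$ points, in such a way that any $O(d)$ of the points suffice to run the test.

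**Codes.** We use the standard language of function fields [20]. The space $L(G)$ consists of the functions whose poles are bounded by the divisor $G$. The zeros of a nonzero member of $L(G)$ outside the support of $G$ have total degree at most $\deg G$.

**Fact 2.6** *For every power of two $r\ge4$ and every $h\ge1$, there is a function field over $\mathbb F_{r^2}$ of genus at most $h$ with at least $rh/4$ rational places.*

**Proof** For $h<r$ take the rational function field. Otherwise use the tower $\mathcal T_1\subset\mathcal T_2\subset\cdots$ of Garcia and Stichtenoth [8]. Its first field is rational, each step is Galois of degree $r$, the genus of $\mathcal T_i$ is less than $r^i$, and $r^2-r$ rational places of $\mathcal T_1$ split completely.

Let $e$ be the largest power of two with $re\le h$. The Galois groups are 2-groups, so some intermediate field has degree $e$ over $\mathcal T_1$. By the Hurwitz formula its genus is at most $re$. It has at least $(r^2-r)e\ge rh/4$ rational places. □

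A *frame of order $h$* is such a field together with a set $H$ of $h$ rational places and one further rational place $Q$. Write $L_a=L(ahQ)$. These spaces are nested, contain the constants, and satisfy $L_aL_b\subseteq L_{a+b}$ and $\dim L_a\le ah+1$. We need three more properties.

- **(F1)** For $a\ge3$, functions in $L_a$ take arbitrary prescribed values on any set of at most $h$ rational places other than $Q$.
- **(F2)** For every $P\in H$, some $\varphi_P\in L(2hQ+P)$ has a pole at $P$.
- **(F3)** There is a place of degree $13h$.

The first two follow from the Riemann-Roch theorem. The third holds because a field of genus at most $h$ has places of every degree at least $4h+3$ [20, Corollary 5.2.10].

The fields have explicit equations. Their rational places and the spaces $L_a$, for constant $a$, can be computed in time polynomial in $r$ and $h$ [9]. For constant $r$, exhaustive search finds a place as in (F3) in time $2^{O(h)}$.

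The next fact is Viderman's robustness theorem for the hyperplane test [22], which extends [4], applied in dimensions four and three. Distances are relative Hamming distances.

**Fact 2.7** *There is a constant $\kappa>0$ such that for every linear code $W\subseteq\mathbb F^\Omega$ of distance at least $1/2$ and every $f:\Omega^4\to\mathbb F$,*
$$\mathbb E_\Pi\,\mathrm{dist}(f|_\Pi,W^{\otimes2})\ \ge\ \kappa\cdot\mathrm{dist}(f,W^{\otimes4}),$$
*where $\Pi$ is a uniformly random axis-parallel plane.*

**A system of linear size.** Let $\mathbb F_0=\mathbb F_{2^{16}}$. Quadratic means of degree at most two.

**Lemma 2.8** *There is a constant $\gamma>0$ such that from $\Phi$ we can compute in polynomial time a set of variables over $\mathbb F_0$ and $M$ blocks, with $\sqrt N\le M=O(\sqrt N)$. Each block consists of $\ell\le M$ variables and a system of quadratic equations in them. Each variable lies in exactly six blocks. Moreover:*

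- *if $\Phi$ is satisfiable, then one assignment solves all blocks;*
- *if $\Phi$ is unsatisfiable, and solutions are chosen separately for all but at most $\gamma M$ blocks, then at least a $\gamma$ fraction of the variables receive two different values.*

**Proof** First express $\Phi$ by $O(N)$ quadratic equations, each in at most three variables, with each variable in at most three equations. To do so, impose $x^2=x$, use one auxiliary product per clause, and replace each variable by a path of equal copies.

Take a frame of order $h=\Theta(N^{1/4})$ over $\mathbb F_0$, with $h^4\ge N$. Choose $h$ large enough that the equations, and likewise the variables, can be divided into groups of size at most $h^2/3$ indexed by $H^2$. The occurrences of variables in equations form a bipartite multigraph on these groups, of maximum degree at most $h^2$. By König's theorem it has a proper edge coloring with color set $H^2$.

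Introduce two arrays $f=(f_1,f_2)$ on $H^2\times H^2$. For an edge of color $v$ between equation group $u$ and variable group $u'$, both $f_1(u,v)$ and $f_2(u',v)$ stand for the corresponding variable. Impose the following equations.

- In row $u$: the equations of group $u$, written in $f_1(u,\cdot)$, and at most two equalities per variable identifying its copies in $f_2(u,\cdot)$.
- In column $v$: the equality $f_1(u,v)=f_2(u',v)$ for each edge of color $v$.

Every row and every column has at most $h^2$ equations. Write $f[u,\cdot]$ and $f[\cdot,v]$ for the restrictions of $f$ to $\{u\}\times H^2$ and $H^2\times\{v\}$. After padding with trivial equations, $\Phi$ is satisfiable if and only if the quadratic system
$$E_{u,v}(f[u,\cdot])=0,\qquad E'_{u,v}(f[\cdot,v])=0\qquad(u,v\in H^2)\tag{1}$$
has a solution.

Let $\Omega\supseteq H$ consist of $42h$ rational places other than $Q$, and regard each $L_a$ as a code on $\Omega$. For $a\le21$ its distance is at least $1/2$. By (F1), for each $p\in H^2$ there is $e_p\in L_3^{\otimes2}$ whose restriction to $H^2$ is the indicator of $p$. For a pair of arrays $f$ on $\Omega^2\times\Omega^2$ define
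$$G_f(u,v)=\sum_{p,p'\in H^2}e_p(u)e_{p'}(v)\,E_{p,p'}(f[u,\cdot]),$$
$$G'_f(u,v)=\sum_{p,p'\in H^2}e_p(u)e_{p'}(v)\,E'_{p,p'}(f[\cdot,v]).$$

Our variables are the entries of four arrays $f_1,f_2,g,g'$ on $\Omega^4$. The blocks are the $M=6|\Omega|^2$ axis-parallel planes, so $\ell=4|\Omega|^2$. Their equations say the following.

1. On every plane, each of the four arrays lies in $L_9^{\otimes2}$.
2. On a plane $\{u\}\times\Omega^2$ we have $g=G_f$, and $g'(u,v)=0$ for $v\in H^2$.
3. On a plane $\Omega^2\times\{v\}$ we have $g'=G'_f$, and $g(u,v)=0$ for $u\in H^2$.

If (1) has a solution, extend its arrays to members of $L_3^{\otimes4}$, and put $g=G_f$ and $g'=G'_f$. These lie in $L_9^{\otimes4}$, and every block is solved.

Conversely, suppose that all but at most $\gamma M$ blocks have solutions, and less than a $\gamma$ fraction of the variables receive two values. Give each variable its value if it has exactly one, and 0 otherwise. The plane restrictions of each resulting array have average distance at most $5\gamma$ from $L_9^{\otimes2}$. By Fact 2.7 the array is within $5\gamma/\kappa$ of a member of $L_9^{\otimes4}$. Call these four codewords $f_1,f_2,g,g'$.

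Since $L_9^{\otimes2}$ has distance at least $1/4$, the fraction of planes whose solution is missing or differs from these codewords is at most $\gamma+16(4\gamma+5\gamma/\kappa)$. Choose $\gamma$ so that this is below $1/96$. Then the codewords solve more than $15/16$ of the planes in each of the six directions.

The array $g-G_f$ lies in $L_{21}^{\otimes4}$, which has distance at least $1/16$. By condition 2 it vanishes on more than $15/16$ of $\Omega^4$, so $g=G_f$. For $u\in H^2$, condition 3 shows that $g(u,\cdot)\in L_9^{\otimes2}$ vanishes on more than $15/16$ of $\Omega^2$, so it is zero. Thus $E_{u,v}(f[u,\cdot])=G_f(u,v)=0$ for $u,v\in H^2$. The argument for $E'$ is symmetric. So (1) is solvable and $\Phi$ is satisfiable. □

**The basic test.** For a vector $\sigma$ of length $\ell$ over a field, let $y(\sigma)$ list all monomials of degree at most two in $\sigma$, including 1. Let $m$ be their number. We identify a quadratic polynomial with its coefficient vector $\rho$, so that its value at $\sigma$ is $\rho\cdot y(\sigma)$.

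The test draws $\lceil\gamma M/72\rceil$ variables uniformly and independently. It *selects* each one that shares no block with a previously selected variable. It then puts six queries to every block:

- the constant 1;
- two uniformly random linear forms $\mu,\mu'$, and their product $\mu\mu'$;
- a uniformly random linear combination of the polynomials in the block's equations;
- the selected variable in the block, or 0 if there is none.

All random choices are independent. A table of answers in $\mathbb F_0$ is *accepted* if two conditions hold. In every block, the first answer is 1, the fourth is the product of the second and third, and the fifth is 0. For each selected variable, the six blocks containing it agree in their last answer. The answers given by a common solution of all blocks are always accepted.

**Lemma 2.9** *There is a constant $0<\beta\le\gamma/4$ with the following property. Let $\Phi$ be unsatisfiable, and fix vectors $z_b\in\mathbb F_0^m$ for all but at most $\gamma M/2$ blocks $b$. With probability at most $2^{-\beta M}$ there is an accepted table in which each of these blocks answers every query $\rho$ by $\rho\cdot z_b$.*

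**Proof** Call one of these blocks *honest* if $z_b=y(\sigma)$ for a solution $\sigma$ of the block. We claim that a dishonest block fails its own checks with probability at least $1/4$. If the constant coordinate of $z_b$ is not 1, it always fails. If that coordinate is 1 but $z_b$ is not of the form $y(\sigma)$, then
$$(\mu\cdot z_b)(\mu'\cdot z_b)-(\mu\mu')\cdot z_b$$
is a nonzero bilinear form in $\mu,\mu'$, and its value is nonzero with probability at least $1/4$. In the remaining case $\sigma$ violates an equation, and the fifth answer is nonzero with probability at least $1/2$.

So if at least $\gamma M/2$ blocks are dishonest, the probability in question is at most $(3/4)^{\gamma M/2}$.

Otherwise, by Lemma 2.8, honest blocks disagree on at least a $\gamma$ fraction of the variables. A selected variable excludes at most a $36/M$ fraction of the variables, so before any draw at most a $\gamma/2$ fraction is excluded. Each draw therefore selects a disputed variable with conditional probability at least $\gamma/2$. The probability in question is then at most $(1-\gamma/2)^{\gamma M/72}$. □

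**Asking at other places.** We will store the blocks at the places of $H$, but check answers elsewhere. The next lemma shows that this forces fixed linear answers at almost all of $H$: every exceptional place costs a factor $|\mathbb F|$ in the probability of passing one random query.

**Lemma 2.10** *Take a frame of order $h$ over $\mathbb F$. Let $J$ be a finite set of places outside $H\cup\{Q\}$, of total degree greater than $12h$. For each $P\in J$, fix a vector $y_P$ of length $m$ over the residue field of $P$. Say that a function $q$ answers a vector of functions $\rho$ if $q(P)=\rho(P)\cdot y_P$ for all $P\in J$.*

*Then there are an integer $s\ge0$, a set $H'\subseteq H$ with $|H\setminus H'|\le s$, and vectors $z_P\in\mathbb F^m$ for $P\in H'$, such that:*

*(a) a uniformly random $\rho\in L_5^m$ has an answer in $L_{11}$ with probability $|\mathbb F|^{-s}$;*

*(b) whenever $q\in L_9$ answers $\rho\in L_3^m$, we have $q(P)=\rho(P)\cdot z_P$ for all $P\in H'$.*

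**Proof** Let $V$ be the direct sum of the residue fields of $J$, viewed as a vector space over $\mathbb F$. The divisor $11hQ+\sum_{P\in H}P$ has degree $12h$, so evaluation on $J$ embeds its Riemann-Roch space in $V$. In particular it embeds $L_{11}$. Let $s$ be the rank of the linear map
$$L_5^m\to V/L_{11},\qquad\rho\mapsto(\rho(P)\cdot y_P)_{P\in J}.$$
This gives (a).

The pairs $(\rho,q)\in L_3^m\times L_9$ in which $q$ answers $\rho$ form a vector space. Call $P\in H$ *bad* if this space contains a pair $(\rho_P,q_P)$ with $\rho_P(P)=0$ and $q_P(P)\ne0$. Let $H'$ be the set of places in $H$ that are not bad. For $P\in H'$, the functional $q(P)$ vanishes on the kernel of the map $(\rho,q)\mapsto\rho(P)$. It therefore has the form $\rho(P)\cdot z_P$, which gives (b).

It remains to count the bad places. Let $P$ be bad and take $\varphi_P$ from (F2). Since $\rho_P$ vanishes at $P$, we have $\varphi_P\rho_P\in L_5^m$. This vector is answered by $\varphi_Pq_P\in L(11hQ+P)$, which has a pole at $P$ and at no other place of $H$. Hence the functions $\varphi_Pq_P$, for bad $P$, are linearly independent modulo $L_{11}$. They remain so in $V/L_{11}$, where they lie in an image of dimension $s$. So at most $s$ places are bad. □

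**Points and replies.** Put $K=\lceil N/d\rceil$ and $t=\lceil M/d\rceil$. Since $d\le\sqrt N\le M$, we have
$$M\le td\le2M,\qquad M=O(K),\qquad t\ell=O(K).\tag{2}$$

We use two frames. The *inner* frame has order $t$ over $\mathbb F_0$. Denote its distinguished set by $H_{in}$ and its spaces by $I_a$. Fix a place $R$ of degree $13t$, and let $\mathbb F_1$ be its residue field. Then $|\mathbb F_1|=r^2$ with $r=2^{104t}$.

The *outer* frame has order $d$ over $\mathbb F_1$. Denote its distinguished set by $H_{out}$ and its spaces by $L_a$. Choose $K$ further rational places $P_1,\dots,P_K$ in it. There are enough, because $K+d+1\le(t^2+3)d\le rd/4$.

Identify the blocks with distinct pairs $(U,T)\in H_{out}\times H_{in}$. Unused pairs receive zero queries and zero assignments, and their answers are ignored.

A *point* is a pair $(j,\sigma)$ with $1\le j\le K$ and $\sigma\in\mathbb F_1^\ell$. We call $j$ its *position*. By (2) there are $2^{O(K)}$ points.

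A *round* is generated as follows, with all interpolation done by (F1).

1. Sample the basic test. Let $\rho^1_{U,T},\dots,\rho^6_{U,T}$ be its queries to $(U,T)$.
2. For each $U$ and $k\le6$, choose $\rho^k_U\in I_3^m$ with $\rho^k_U(T)=\rho^k_{U,T}$ for all $T$. Choose $\rho^7_U\in I_5^m$ uniformly and independently.
3. For $k\le7$, choose $\rho^k\in L_3^m$ with $\rho^k(U)=\rho^k_U(R)$ for all $U$. Choose $\rho^8\in L_5^m$ uniformly and independently.

A *reply* consists of $q^1,\dots,q^7\in L_9$ and $q^8\in L_{11}$. It takes $O(td)=O(M)$ bits. It is *valid* if there are $q^1_U,\dots,q^6_U\in I_9$ and $q^7_U\in I_{11}$, for every $U$, such that

- $q^k_U(R)=q^k(U)$ for $k\le7$, and
- the table of values $q^k_U(T)$, $k\le6$, is accepted by the basic test.

The reply *fits* the point $(j,\sigma)$ if
$$q^k(P_j)=\rho^k(P_j)\cdot y(\sigma)\qquad(k=1,\dots,8).\tag{3}$$

Call a set of points *independent* if, at each position, the vectors $y(\sigma)$ of its points are affinely independent over $\mathbb F_1$.

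**Lemma 2.11** *Let $\Phi$ be unsatisfiable, and let $X$ be an independent set of $14d$ points. The probability that a round has a valid reply fitting all of $X$ is at most $2^{-\beta M}$.*

**Proof** Suppose first that $X$ occupies at most $13d$ positions. At each of them, subtract one vector $y(\sigma)$ from the others. This gives at least $d$ differences, which are linearly independent within each position. Keep $d$ of them. If a reply fits $X$, then by (3) each difference at position $j$ is orthogonal to $\rho^8(P_j)$. At most $d$ positions are involved, so by (F1) these values of $\rho^8$ are uniform and independent. The probability is therefore at most $|\mathbb F_1|^{-d}\le2^{-M}$.

Now suppose that $X$ occupies more than $13d$ positions. Keep one point $(j,\sigma)$ at each, and apply Lemma 2.10 to the outer frame with $y_{P_j}=y(\sigma)$. We obtain an integer $s$, a set $H'\subseteq H_{out}$, and vectors $z_U$ for $U\in H'$. If $st\ge\gamma M/4$, then part (a), applied to $\rho^8$, bounds the probability by $|\mathbb F_1|^{-s}\le2^{-\gamma M/4}$. So assume $st<\gamma M/4$.

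For each $U\in H'$, apply Lemma 2.10 to the inner frame with $J=\{R\}$ and $y_R=z_U$. We obtain an integer $s_U$, and vectors $z_{U,T}$ for all but at most $s_U$ places $T\in H_{in}$. All these objects depend only on $X$, not on the round. By part (b) for the outer frame, a valid reply fitting $X$ satisfies
$$q^k_U(R)=q^k(U)=\rho^k(U)\cdot z_U=\rho^k_U(R)\cdot z_U\qquad(U\in H',\ k\le7).$$
In other words, $q^k_U$ answers $\rho^k_U$.

If $\sum_Us_U\ge\gamma M/4$, then part (a), applied to the independent vectors $\rho^7_U$, bounds the probability by $2^{-\gamma M/4}$. Otherwise $z_{U,T}$ is defined for all but at most $st+\sum_Us_U<\gamma M/2$ blocks. For these blocks, part (b) for the inner frame gives
$$q^k_U(T)=\rho^k_{U,T}\cdot z_{U,T}\qquad(k\le6),$$
and Lemma 2.9 applies. □

**Proof of Theorem 2.5** For every subset $S\subseteq\{1,\dots,K\}$, sample $a=\lceil2K/(\beta M)\rceil$ rounds, all independently. For each sequence $\mathbf q$ of valid replies to the rounds of $S$, put into $\mathcal C$ the concept
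$$C_{S,\mathbf q}=\{(j,\sigma): j\in S\text{ and every reply in }\mathbf q\text{ fits }(j,\sigma)\}.$$
A concept is specified by $K+O(aM)=O(K)$ bits. The frames and the whole matrix can therefore be computed in time $2^{O(K)}=2^{O(N/d)}$.

*Suppose $\Phi$ is satisfiable.* Let $w_{U,T}\in\mathbb F_0^\ell$ be the restrictions of a common solution to the blocks. Interpolate $w_U\in I_3^\ell$ with $w_U(T)=w_{U,T}$, and then $w\in L_3^\ell$ with $w(U)=w_U(R)$.

In any round, the reply $q^k=\rho^k\cdot y(w)$ is valid, as witnessed by $q^k_U=\rho^k_U\cdot y(w_U)$. It fits all $K$ points $(j,w(P_j))$. With these replies, $C_{S,\mathbf q}$ contains exactly those of the $K$ points whose position is in $S$. So the points are shattered, and $VC(\mathcal C)\ge K$.

*Suppose $\Phi$ is unsatisfiable.* Say that $S$ *survives* a set of points $X$ if each round of $S$ has a valid reply fitting all of $X$. If $X$ is independent and has size $14d$, then by Lemma 2.11 this happens with probability at most $2^{-2K}$, independently for different $S$.

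Let $c_0$ be an integer constant such that there are at most $2^{c_0K}$ points, and put $B=14c_0d+4$. The probability that some such $X$ has $B$ survivors is at most
$$2^{14c_0dK}\cdot2^{KB}\cdot2^{-2KB}\le1/16.$$
Assume that this does not happen, and consider a chain $x_1,\dots,x_k$, $C_1,\dots,C_k$ with $k>14d$.

The points of the chain are independent. For suppose the vector of $x_i$ were an affine combination of the vectors of earlier points at the same position. The concept $C_i$ contains those points and (3) is affine in $y(\sigma)$, so $C_i$ would contain $x_i$.

Every $C_i$ with $i>14d$ contains $x_1,\dots,x_{14d}$. Hence these concepts use fewer than $B$ different sets $S$. Call an index $i>14d$ *repeated* if a later concept $C_{i'}$ uses the same $S$ as $C_i$. Fewer than $B$ of these indices are not repeated.

Let $i$ be repeated. Both $C_i$ and $C_{i'}$ contain $x_1,\dots,x_{i-1}$, and they reply to the same rounds. By (3), their replies agree at $P_j$ for every position $j$ occupied by these points. But $C_{i'}$ contains $x_i$ and $C_i$ does not. This has two consequences:

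- $x_i$ is at a position not occupied by an earlier point;
- the earlier points occupy at most $11d$ positions, since otherwise the replies, which lie in $L_{11}$, would be equal.

So at most $11d+1$ indices are repeated. Altogether $k\le14d+B+11d+1=O(d)$. □

**Remark** The reduction has two further consequences under ETH.

- Take $d=\lfloor k/A\rfloor$. There is a constant $c>0$ such that, for every sufficiently large fixed $k$, time $O(n^{ck})$ does not suffice to distinguish $VC(\mathcal C)\ge c\log n$ from $ch(\mathcal C)\le k$. This applies to every parameter between $VC$ and $ch$. An example is the threshold dimension, whose parameterized inapproximability was shown in [14] under Gap-ETH.
- For a class generated by a circuit $C$ with $b$ input gates, as in [19], exhaustive search takes time $2^{O(b^2)}\mathrm{poly}(|C|)$. Hardwiring our matrices shows that no constant-factor approximation runs in time $2^{o(b^2)}\mathrm{poly}(|C|)$.

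## 3 Further Research

Our reduction uses randomness to choose the rounds attached to each subset $S$. Like the bounds of [13, 15], ours therefore rest on the randomized form of ETH. An explicit choice of rounds would give the same bounds for deterministic algorithms under deterministic ETH.

We have determined the exponent only up to a constant factor. Does the Strong Exponential Time Hypothesis imply that distinguishing dimension at most $k$ from dimension $\Omega(\log n)$ takes time $n^{(1-o(1))k}$?

Finally, our encoding depends on the constraints being short equations. It does not apply to the arbitrary tables that occur in **LOGNP** problems, so it does not tell us for which ratios approximation is **LOGNP**-hard.
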